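\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setB}{\mathcal{B}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\setF}{\mathcal{F}}

\begin{document}

\title{The Gaussian Wiretap Channel at Every Blocklength and Arbitrarily Small Leakage, to Within a Constant Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the maximal secrecy rate of the real Gaussian wiretap channel to within an absolute additive constant. The result holds for every blocklength $n$, all signal-to-noise ratios, and all error probabilities and total variation leakages in $(0,1/8]$, under either a per-codeword or an average power constraint. For a fixed eavesdropper and large $E$, leakage $e^{-nE}$ costs $\log E-\log\log E+O(1)$ in rate under the first constraint and $\frac12\log E+O(1)$ under the second, until the rate reaches zero. The leftover hash lemma spends $2E$. For the per-codeword constraint, a fixed error probability and $n\to\infty$, our bounds differ by less than $2.5$ bits per channel use for every $E$. The converse shows that a code with very small leakage is also secret against a much stronger eavesdropper.
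\end{abstract}

\section{Introduction}

A transmitter sends a message over $n$ uses of a Gaussian channel with signal-to-noise ratio (SNR) $S_1$, while an eavesdropper listens at SNR $S_2$. The basic quantity is $R^*(n,\epsilon,\delta)$, the largest rate at which this can be done with error probability $\epsilon$ and total variation leakage $\delta$. We ask how $R^*$ behaves when no relation is imposed among $n$, $\epsilon$, $\delta$ and the SNRs. In particular, $\delta$ may be cryptographically small while the packet is short.

The model is due to Wyner~\cite{wyner}, and its Gaussian secrecy capacity was found in~\cite{lh}. Yang, Schaefer and Poor~\cite{ysp,ysp19} gave the nonasymptotic bounds that still serve as the benchmark (see, e.g.,~\cite{lb}). They showed that any channel code becomes a secrecy code once it is hashed into bins, and they proved a converse by hypothesis testing. For fixed $\epsilon$ and $\delta$ with $\epsilon+\delta<1$, their bounds differ by $O(n^{-1/2})$. As $\delta$ decreases, the bounds separate. Hashing gives up about $2\log(1/\delta)$ nats, whereas the converse~\cite[Th.~4]{ysp} becomes insensitive to $\delta$.

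In the regime $\delta=e^{-nE}$, the exponents of hashing and of random coding have been analysed in~\cite{hayashi,ptm,yc}. Yagli and Cuff~\cite{yc} point out that optimized codebooks might do better, and structured codes are known to help in special cases. Watanabe~\cite{watanabe} found an expurgated exponent for binary sources. Under an average power constraint, a rate loss logarithmic in $E$ is implicit in lattice Gaussian coding~\cite{llbs} combined with the smoothing bounds of~\cite{mr}. We know of no published converse for the Gaussian wiretap channel that quantifies the loss as $E$ grows.

\subsubsection*{Contributions}
Put
\begin{equation}\label{eq:E}
E_1=1+\frac1n\log\frac1\epsilon,\qquad E_2=1+\frac1n\log\frac1\delta .
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that under a per-codeword power constraint
\begin{equation}\label{eq:intro}
R^*(n,\epsilon,\delta)=\bigg[\frac12\log\frac{S_1}{E_1}-\log\bigg(1+\frac{E_2}{\log(1+\sqrt{E_2/S_2})}\bigg)\bigg]^++O(1)
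\end{equation}
for all $n$, $S_1$, $S_2$ and all $\epsilon,\delta\le1/8$. The remainder lies between $-4.4$ and $7.4$ nats. Under an average power constraint the second logarithm becomes $\log(1+\sqrt{E_2S_2})$. The two constraints have the same secrecy capacity, but their maximal rates can therefore differ by an unbounded amount.

The converse applies to all stochastic encoders. It shows by analytic continuation that small leakage at SNR $S_2$ forces secrecy at a much higher SNR (Theorem~\ref{thm:conv}). The lower bound in~\eqref{eq:intro} is attained by the partition codes of~\cite{ysp}, with the bins chosen by matching moments.

For the per-codeword constraint and $n\to\infty$ with $\epsilon$ and $E$ fixed, we reduce the gap to less than $2.5$ bits (Theorem~\ref{thm:asy}). This locates the optimal secrecy exponent within a factor $e+o(1)$ as $S_1\to\infty$, for fixed $S_2$ and a fixed positive rate. The exponent is of order $\sqrt{S_1}\log S_1$, whereas hashing certifies only order $\log S_1$. The tool is a replacement for privacy amplification that holds for every eavesdropper channel and is governed by a shattering number (Theorem~\ref{thm:shatter}). We compute the exponent of this number exactly for spherical codes when $E$ is above an explicit threshold (Theorem~\ref{thm:exact}).

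Several techniques are borrowed. Knill, Laflamme and Viola~\cite{klv} used Tverberg's theorem to turn classical codes into quantum codes, and we use it in the same way. Repeated halving by partial colourings is standard in discrepancy theory~\cite{matousek}, and finding a partial colouring by optimizing a random linear function is due to Eldan and Singh~\cite{es}. For shattering and its relation to $\ell_1$ geometry see~\cite{mv}. Analytic continuation was used to compare total variation distances in population recovery~\cite{ms,psw}.

\subsubsection*{Notation}
Logarithms are natural unless a base is shown, $[x]^+=\max\{x,0\}$, and $\log^+x=[\log x]^+$. The total variation distance is $d(P,Q)=\frac12\|P-Q\|_1$. The $\mathcal N(0,\sigma^2I_n)$ density is $\phi_\sigma$, and $G,G'$ are independent standard Gaussian vectors in $\R^n$. We often use
\begin{equation}\label{eq:tail}
\prob[\|G\|\ge\sqrt n+r]\le e^{-r^2/2},\qquad r\ge0 .
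\end{equation}
The \emph{spectrum} of $\psi$ is the support of $\hat\psi(\xi)=(2\pi)^{-n/2}\int\psi(z)e^{-i\langle\xi,z\rangle}dz$.

\section{Channel Model and Secrecy Codes}

For an input $X\in\R^n$, the receiver and the eavesdropper observe
\[
Y=X+\sqrt{N_1}\,G,\qquad Z=X+\sqrt{N_2}\,G' .
\]
The power budget is $P$, and $S_i=P/N_i$. Only the two marginal channels matter below.

\begin{dfn}
An $(n,M,\epsilon,\delta)$ secrecy code has a message $W$ uniform on $\{1,\dots,M\}$, a stochastic encoder $P_{X|W}$ and an estimate $\hat W$ computed from $Y$, such that
\[
\prob[\hat W\ne W]\le\epsilon,\qquad d(P_{WZ},P_WP_Z)\le\delta .
\]
The second quantity is the \emph{leakage}. The largest value of $\frac1n\log M$ is denoted by $R^*(n,\epsilon,\delta)$ under the per-codeword constraint $\|X\|^2\le nP$ a.s., and by $\bar R^*(n,\epsilon,\delta)$ under the average constraint $\Ex\|X\|^2\le nP$.
\end{dfn}

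The \emph{leakage at SNR $S'$} is the leakage of the same encoder when $N_2$ is replaced by $P/S'$. It is nondecreasing in $S'$. The \emph{maximal leakage} is $\max_{m,m'}d(P_{Z|W=m},P_{Z|W=m'})$. It dominates the leakage and is equivalent to semantic security~\cite[Th.~1]{ysp19}.

\begin{dfn}[Partition codes~\cite{ysp}]
A partition code splits a channel code $\setC$ into $M$ disjoint bins. Message $m$ is sent as a random word of bin $m$, not necessarily uniformly distributed. The receiver decodes $\setC$ and outputs the index of the bin.
\end{dfn}

The next definition applies to any channel $P_{Z|X}$ and any set $\setA$ of admissible inputs. We write $P_x=P_{Z|X=x}$.

\begin{dfn}[Shattering]
A finite set $\setB\subset\setA$ is \emph{$\delta$-shattered} if for every $\omega\in\{\pm1\}^{\setB}$ there is a function $f$ with $|f|\le1$ and $\int f\,dP_x=\delta\omega_x$ for all $x\in\setB$. The supremum of the sizes of such sets is $\sh(\delta)$.
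\end{dfn}

\section{Main Results}

\subsection{Achievability Bounds}

Both directions of~\eqref{eq:intro} use the fact that Gaussian noise is nearly band-limited.

\begin{lemma}\label{lem:band}
Let $\sigma,r>0$ and $b=(\sqrt n+r)/\sigma$. There is a real function $\psi$ with $\|\psi\|_2\le1$ and spectrum in $\{\|\xi\|\le b/2\}$ such that $\|\phi_\sigma-\psi^2\|_1\le2e^{-r^2/4}$.
\end{lemma}
\begin{IEEEproof}
The squared Fourier transform of $\sqrt{\phi_\sigma}$ is $\phi_{1/(2\sigma)}$. Let $\psi$ be the projection of $\sqrt{\phi_\sigma}$ onto the frequencies $\|\xi\|\le b/2$. By~\eqref{eq:tail}, $\|\sqrt{\phi_\sigma}-\psi\|_2^2\le e^{-r^2/2}$. The claim follows from the Cauchy--Schwarz inequality.
\end{IEEEproof}

\begin{thm}\label{thm:tverberg}
Let $\setC$ be a code with $N$ words of squared norm at most $nP$ and maximal error probability $\epsilon$. Let $k\ge1$ be an integer, $r>0$ and $D=\binom{n+k-1}{n}$. Then $\setC$ carries a partition code with $M=\lceil N/D\rceil$ messages, maximal error probability at most $\epsilon$, and maximal leakage at most
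\begin{equation}\label{eq:tv}
2e^{-r^2/4}+\frac{\big((\sqrt n+r)\sqrt{nS_2}\big)^k}{k!}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Scale so that $N_2=1$. Codewords then have norm at most $L=\sqrt{nS_2}$. Take $\psi$ from Lemma~\ref{lem:band} with $\sigma=1$, and let $\partial_x$ be the derivative along a codeword $x$. Plancherel's theorem gives $\|\partial_x^j\psi\|_2\le(bL/2)^j$, so $\|\partial_x^k(\psi^2)\|_1\le(bL)^k$ by the Leibniz rule. Let $p_x$ be the Taylor polynomial of degree $k-1$ at the origin of the $L_1$-valued map $x\mapsto\psi(\cdot-x)^2$. Then $\|\phi_1(\cdot-x)-p_x\|_1$ is at most~\eqref{eq:tv}.

Map each codeword to the vector of its $D-1$ nonconstant monomials of degree less than $k$. Tverberg's theorem~\cite{tverberg} says that any $(M-1)D+1$ or more points in $\R^{D-1}$ can be split into $M$ parts whose convex hulls have a common point. This gives $M$ bins, and distributions $P_{X|W=m}$ on them, whose moments of degree less than $k$ agree. Hence $\Ex[p_X|W=m]$ does not depend on $m$, and the triangle inequality completes the proof.
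\end{IEEEproof}

\begin{rem}\label{rem:hash}
With bins of size $K$, the hashing bound~\cite[Th.~2]{ysp} cannot certify leakage below $1/(2\sqrt K)$. Indeed, in its notation put $u=\Ex_{Q_Z}\min\{dP_x/dQ_Z,\gamma\}\le1$. By Jensen's inequality that bound is at least $1-u+u/(2\sqrt K)$.
\end{rem}

The next bound holds for every wiretap channel. It gives better constants at large blocklengths, at the price of letting a few codewords be shared among messages.

\begin{thm}\label{thm:shatter}
Let $\setC\subset\setA$ be a code with $N$ words and average error probability $\epsilon$. Let $0<\delta\le1/3$, and let $M$ be a power of two. There is a secrecy code with $M$ messages whose transmitted word is uniform on $\setC$, whose decoder is that of $\setC$ followed by a fixed map, and which satisfies
\[
\prob[\hat W\ne W]\le\epsilon+\frac{12M\,\sh(\delta)}{N},\qquad
\max_m d(P_{Z|W=m},P_Z)\le30\,\delta\log_2M .
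\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:shatter}.
\end{IEEEproof}

\subsection{Converse Bound for General Secrecy Codes}

The eavesdropper cannot remove noise from her observation. She can, however, form unbiased estimates of tests on a less noisy observation. The estimates are large, but their size can be offset by a sufficiently small $\delta$.

\begin{thm}\label{thm:conv}
Let an encoder have leakage at most $\delta$ at SNR $S_2$, and let $\theta,r>0$. Its leakage at SNR $S'=\theta^2/(1+r/\sqrt n)^2$ is at most $2e^{-r^2/4}+\Theta$, for either of the following values of $\Theta$.
\begin{enumerate}
\item[(a)] For every encoder, $\Theta=\delta\exp\big(n\theta^2/(2S_2)\big)$.
\item[(b)] If the encoder obeys the per-codeword constraint, $\gamma>\max\{\theta,S_2\}$ and
\begin{equation}\label{eq:hyp}
\frac1n\log\frac1\delta\ge\frac\gamma2\log\frac{4e\gamma}{S_2},
\end{equation}
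then $\Theta=\exp\big(-\frac23n\gamma(1-\theta/\gamma)^{3/2}\big)$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

Thus every converse for constant leakage yields a converse for small leakage, with $S_2$ replaced by $S'$.

\subsection{Converse Bound for Codes Built on a Given Codebook}

\begin{lemma}\label{lem:lower}
For any wiretap channel, a secrecy code with $M$ messages and error probability $\epsilon$ whose codewords lie in a $\delta$-shattered set has leakage at least $\delta(1-\epsilon-1/M)$.
\end{lemma}
\begin{IEEEproof}
Choosing $\omega$ to be the sign of $P_{X|W=m}-P_X$ gives $d(P_{Z|W=m},P_Z)\ge\delta\,d(P_{X|W=m},P_X)$. Now average over $m$ and use $d(P_{WX},P_WP_X)\ge d(P_{W\hat W},P_WP_{\hat W})\ge1-\epsilon-1/M$.
\end{IEEEproof}

Some codebook with $\sh(\delta)$ words therefore cannot carry even one reliable bit with leakage much below $\delta$. So $\sh(\delta)$ is the right bin size for a bound that, like~\cite[Th.~2]{ysp}, must hold for \emph{every} codebook in $\setA$.

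\subsection{The Maximal Secrecy Rate at Every Blocklength}

\begin{thm}\label{thm:main}
Let $n\ge1$, $S_1,S_2>0$ and $\epsilon,\delta\in(0,1/8]$, and define $E_1,E_2$ by~\eqref{eq:E}. Then
\begin{equation}\label{eq:main}
-4.4\le R^*(n,\epsilon,\delta)-\log^+\frac{\sqrt{S_1/E_1}}{1+a}\le7.4,
\qquad a=\frac{E_2}{\log(1+\sqrt{E_2/S_2})}.
\end{equation}
The same inequalities hold for $\bar R^*(n,\epsilon,\delta)$ with $a$ replaced by $\sqrt{E_2S_2}$. In both cases the lower bound is achieved with maximal error probability at most $\epsilon$ and maximal leakage at most $\delta$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The parameter $a^2$ acts as an effective SNR of the eavesdropper. It is of order $E_2S_2$ while $E_2\le S_2$, and of order $E_2^2/\log^2(E_2/S_2)$ when $E_2\gg S_2$.

\subsection{Asymptotic Analysis}

For $\alpha,\gamma>0$ define
\begin{align}
g(\alpha)&=(1+\alpha)\log(1+\alpha)-\alpha\log\alpha,\notag\\
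\ell(\alpha)&=\frac12\min_{0<t<1}\Big\{S_2t-\alpha\log\frac{eS_2t}{\alpha}-(1+\alpha)\log(1-t)\Big\},\label{eq:ell}\\
\bar\ell(\gamma)&=\frac\gamma2\min\Big\{\frac\gamma{S_2},\ \log(4e)+\log^+\frac\gamma{S_2}\Big\}.\notag
\end{align}
Both $\ell$ and $\bar\ell$ increase continuously from $0$ to $\infty$. Let $\alpha_0>0$ solve $\alpha_0(1+2\alpha_0)=S_2$.

\subsubsection{Arbitrary spherical codes}

\begin{thm}\label{thm:exact}
For the Gaussian eavesdropper with $\setA=\{x\in\R^n:\|x\|^2=nP\}$ and every $\alpha\ge\alpha_0$,
\[
\lim_{n\to\infty}\frac1n\log\sh\big(e^{-n\ell(\alpha)}\big)=g(\alpha).
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

By Theorem~\ref{thm:shatter} and Lemma~\ref{lem:lower}, $g(\alpha)$ is exactly the rate that must be given up to guarantee the exponent $\ell(\alpha)$ for every spherical codebook. Particular codebooks may need less. The next theorem limits what any code can save.

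\subsubsection{Optimal secrecy codes}

\begin{thm}\label{thm:asy}
Fix $S_1,S_2,E>0$ and $\epsilon\in(0,1)$. Let $C_1=\frac12\log(1+S_1)$, $\alpha=\max\{\alpha_0,\ell^{-1}(E)\}$ and $\gamma=\bar\ell^{-1}(E)$. Then
\begin{align}
\liminf_{n\to\infty}R^*(n,\epsilon,e^{-nE})&\ge[C_1-g(\alpha)]^+,\label{eq:lo}\\
\limsup_{n\to\infty}R^*(n,\epsilon,e^{-nE})&\le\big[C_1-\tfrac12\log(1+\max\{S_2,\gamma^2\})\big]^+.\label{eq:up}
\end{align}
The right-hand sides differ by at most $1+\frac12\log\frac{17}4$ nats, which is less than $2.5$ bits. As $E\to\infty$ with $S_2$ fixed, they differ by at most $1+o(1)$ nats, uniformly in $S_1$.
\end{thm}

\begin{cor}\label{cor:exp}
Fix $S_2,R>0$ and $\epsilon\in(0,1)$. Let $E^*$ be the supremum of all $E$ such that $\liminf_nR^*(n,\epsilon,e^{-nE})\ge R$. As $S_1\to\infty$,
\[
\frac1e-o(1)\le\frac{E^*}{\frac14e^{-R}\sqrt{S_1}\log S_1}\le1+o(1).
\]
\end{cor}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:asy} and Corollary~\ref{cor:exp}]
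See Appendix~\ref{app:asy}.
\end{IEEEproof}

By Remark~\ref{rem:hash}, hashing certifies an exponent of at most $\frac14\log(1+S_1)$.

\subsection{Numerical Results and Discussions}

Take $S_2=1/2$, which is about $-3$\,dB as in~\cite{ysp}. Table~\ref{tab} lists the amounts that the bounds subtract from $C_1$ when $\delta=2^{-n\kappa}$ and $n\to\infty$. The secrecy capacity subtracts $0.29$ bits.

\begin{table}[h]
\centering
\caption{Rate loss in bits per channel use for $S_2=1/2$ and $\delta=2^{-n\kappa}$.}\label{tab}
\begin{tabular}{lccccc}
\hline
$\kappa$&1&2&4&8&16\\
\hline
Hashing~\cite{ysp}, at least&2&4&8&16&32\\
Achievability~\eqref{eq:lo}&1.82&2.37&2.98&3.64&4.35\\
Converse~\eqref{eq:up}&0.38&0.63&0.96&1.53&2.29\\
\hline
\end{tabular}
\end{table}

The gain is also present at short blocklengths. For $n=16$ and $\delta=2^{-128}$, Theorem~\ref{thm:tverberg} with $r=19$ and $k=250$ uses fewer than $2^{84}$ codewords per message. The hashing bound needs at least $2^{254}$.

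The constants in Theorem~\ref{thm:main} are large and have not been optimized. For moderate $\epsilon$ and $\delta$ the bounds of~\cite{ysp,ysp19} remain far tighter. We have not determined the exact limit in Theorem~\ref{thm:asy}. The remaining gap resembles the one between existence results and the lower bounds of~\cite{dgs} for spherical designs in high dimension. Our partitions are also not explicit.

\appendices

\section{Proof of Theorem~\ref{thm:shatter}}\label{app:shatter}

Put $s=\sh(\delta)$ and $\|c\|_*=\|\sum_xc_xP_x\|_1$. The vectors $(\int f\,dP_x)_x$ with $|f|\le1$ form a compact convex set with support function $\|\cdot\|_*$. Every subgradient of $\|\cdot\|_*$ therefore has this form.

\emph{Step 1: partial rounding.} Let $\setB\subset\setC$ have size $u\ge12s$, and let $w\in[0,1]^{\setB}$. We claim that some $y\in[0,1]^{\setB}$ has the same sum as $w$, has at least $u/10$ coordinates in $\{0,1\}$, and satisfies $\|y-w\|_*\le3\delta u$.

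Put $\kappa=1/(3\delta)$. For $\omega\in\{\pm1\}^{\setB}$, let $y$ maximize
\[
\langle\omega,y-w\rangle-\kappa\|y-w\|_*
\]
over the points of $[0,1]^{\setB}$ with the same sum as $w$. The maximum is nonnegative, so $\|y-w\|_*\le3\delta u$. Let $\setF(\omega)=\{x:0<y_x<1\}$. If the claim fails, then $|\setF(\omega)|>0.9u$ for every $\omega$.

The optimality conditions give a function $f$ with $|f|\le1$ and a multiplier $c$ such that $\omega_x=\kappa\int f\,dP_x+c$ on $\setF(\omega)$. Then $|c|\le1+\kappa$. Hence the function $\delta(\kappa f+c)$ is bounded by $\delta(2\kappa+1)\le1$, and its mean under $P_x$ is $\delta\omega_x$ for $x\in\setF(\omega)$.

There are at most $2^{0.47u}$ subsets of $\setB$ of size greater than $0.9u$. One of them, $\setF$, arises from at least $2^{0.53u}$ vectors $\omega$, and these have at least $2^{0.43u}$ distinct restrictions to $\setF$. The Sauer--Shelah lemma~\cite{sauer} says that a family of more than $\sum_{i\le s}\binom ui$ sign vectors of a common length at most $u$ takes all patterns on some $s+1$ coordinates. For $u\ge12s$ this sum is at most $2^{0.42u}$. So $s+1$ points are $\delta$-shattered, a contradiction.

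\emph{Step 2: halving.} Let $\setB\subset\setC$ be arbitrary. Start from $y\equiv\frac12$, and apply Step 1 to the fractional coordinates until fewer than $12s$ remain. Their number shrinks by a factor $0.9$ or better each time. The final $y$ has sum $|\setB|/2$ and satisfies $\|y-\frac12\|_*\le30\delta|\setB|$.

\emph{Step 3: recursion.} Build a binary tree of depth $\log_2M$. A node at depth $i$ carries a vector $v\in[0,1]^{\setC}$ with sum $N/2^i$, and the root carries $v\equiv1$. At each internal node apply Step 2 to $\setB=\{x:v_x=1\}$. The two children carry $y$ and $1-y$ on $\setB$, and $v/2$ elsewhere. After normalization, the output distributions of a child and its parent are within total variation $30\delta$.

Let the encoder distributions be the normalized vectors at the $M$ leaves. They average to the uniform distribution on $\setC$, and the leakage bound follows. Each internal node makes fewer than $12s$ further codewords fractional. All but at most $12sM$ codewords therefore belong to a single leaf, and the decoder maps each of them to that leaf. This gives the error bound.\hfill$\blacksquare$

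\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Scale so that $N_2=1$. Put $L=\sqrt{nS_2}$, $b=n\theta/L$ and $\sigma=(\sqrt n+r)/b$, so that noise variance $\sigma^2$ corresponds to SNR $S'$. Take $\psi$ from Lemma~\ref{lem:band}. Let $\nu_m=P_{X|W=m}-P_X$, let $f_m$ be the sign of $\nu_m*\psi^2$, and define
\[
F_m(w)=\int f_m(z)\psi(z-w)^2dz,\qquad
\varphi(t)=\frac1{2M}\sum_m\int F_m(tx)\,\nu_m(dx).
\]
Since $\|\nu_m\|_1\le2$, the leakage at SNR $S'$ is
\[
\frac1{2M}\sum_m\|\nu_m*\phi_\sigma\|_1\le\varphi(1)+2e^{-r^2/4}.
\]
It remains to prove that $\varphi(1)\le\Theta$. The spectrum of $\psi$ is compact, so $F_m$ is entire on $\mathbb C^n$. By Plancherel's theorem,
\begin{equation}\label{eq:F}
|F_m(w)|\le\int|\hat\psi(\xi)|^2e^{2\langle\xi,\im w\rangle}d\xi\le e^{b\|\im w\|}.
\end{equation}

\emph{Part (a).} For real $t$, put $e_m(z)=\Ex F_m(t(z+iG))$. The first inequality in~\eqref{eq:F} gives
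\[
|e_m(z)|\le\int|\hat\psi(\xi)|^2e^{2t^2\|\xi\|^2}d\xi\le e^{b^2t^2/2}.
\]
The law of $G'+iG$ is invariant under multiplication by complex numbers of modulus one. By the mean value property, $\Ex\,e_m(x+G')=F_m(tx)$. Hence $\varphi(t)=\frac1{2M}\sum_m\int e_m\,d(P_{Z|W=m}-P_Z)$, and
\begin{equation}\label{eq:real}
|\varphi(t)|\le\delta e^{b^2t^2/2}=\delta\exp\big(n\theta^2t^2/(2S_2)\big),\qquad t\in\R .
\end{equation}
Taking $t=1$ proves (a).

\emph{Part (b).} Now $\|x\|\le L$ on the support of $\nu_m$. So $\varphi$ is entire, and $|\varphi(t)|\le e^{n\theta|\im t|}$ by~\eqref{eq:F}. Put $\rho=\sqrt{S_2/\gamma}<1$. By~\eqref{eq:hyp} and~\eqref{eq:real}, the subharmonic function $u(t)=\frac1{n\gamma}\log|\varphi(\gamma t/\theta)|$ satisfies
\begin{equation}\label{eq:u}
u(t)\le|\im t|\ \text{ on }\mathbb C,\qquad u(t)\le-\log(2/\rho)\ \text{ on }[-\rho,\rho].
\end{equation}
We must bound $u(t_0)$ for $t_0=\theta/\gamma<1$. If $t_0\le\rho$, then $u(t_0)\le-\log2<-\frac23$, which suffices.

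Otherwise, define on the closed upper half-plane
\[
h(t)=\operatorname{Re}\int_1^t-i\,\frac{\sqrt{\zeta^2-1}}{\sqrt{\zeta^2-\rho^2}}\,d\zeta ,
\]
with both square roots asymptotic to $\zeta$ at infinity. Extend $h$ by $h(\bar t)=h(t)$. The integrand is real on the two intervals $\rho<|\zeta|<1$, with opposite signs, and is imaginary on the rest of the real line. By reflection, $h$ is continuous on $\mathbb C$ and harmonic on
\[
\Omega=\mathbb C\setminus\{t\in\R:|t|\le\rho\text{ or }|t|\ge1\}.
\]
It vanishes at real $t$ with $|t|\ge1$, is constant on $[-\rho,\rho]$, and equals $|\im t|+O(1)$. Moreover,
\[
h(t)=-\int_t^1\sqrt{\frac{1-\zeta^2}{\zeta^2-\rho^2}}\,d\zeta,\qquad\rho\le t\le1 .
\]
In particular $h(\rho)\ge-\operatorname{arccosh}(1/\rho)\ge-\log(2/\rho)$.

By~\eqref{eq:u}, $u-h$ is bounded above on $\Omega$ and nonpositive at every finite boundary point. The extended maximum principle~\cite{ransford}, which allows the single exceptional point $\infty$, gives $u\le h$ on $\Omega$. Therefore
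\[
u(t_0)\le-\int_{t_0}^1\sqrt{1-\zeta}\,d\zeta=-\tfrac23(1-t_0)^{3/2},
\]
which proves (b).\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $S=S_2$, $E=E_2$ and $y=\sqrt{E/S}$. The logarithmic mean of $1$ and $1+y$ lies between their geometric and arithmetic means, so
\begin{equation}\label{eq:means}
\sqrt{1+y}\le\frac a{\sqrt{ES}}=\frac y{\log(1+y)}\le1+\frac y2 .
\end{equation}
In both achievability proofs we scale so that $N_1=1$, and we put $\varrho=\sqrt{3nE_1}$ and $r=2\sqrt{nE}$. Then $\varrho\ge\sqrt n+\sqrt{2\log(1/\epsilon)}$, so $\prob[\|G\|\ge\varrho]\le\epsilon$. Also $\sqrt n+r\le3\sqrt{nE}$ and $e^{-r^2/4}=e^{-nE}\le\delta/e$.

\subsection{Achievability under the per-codeword constraint}

Let $\setC$ be a maximal subset of the ball of radius $\sqrt{nS_1}$ with all distances greater than $2\varrho$. Its maximal error probability is at most $\epsilon$, and comparing volumes gives $|\setC|\ge(S_1/(12E_1))^{n/2}$. Apply Theorem~\ref{thm:tverberg} with $k=\lceil3ena\rceil$. By Stirling's bound and~\eqref{eq:means}, the second term of~\eqref{eq:tv} is at most
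\[
0.4\,\big(3en\sqrt{ES}/k\big)^k\le0.4\,(1+y)^{-k/2}\le0.4\,e^{-nE}.
\]
So the maximal leakage is at most $2.4\,\delta/e<\delta$. Finally $D\le(e(1+3ea))^n\le(23(1+a))^n$, and $\log(23\sqrt{12})<4.4$.

\subsection{Achievability under the average constraint}

We use lattice coset coding as in~\cite{llbs}, with a band-limited shaping function. Let $A=\sqrt{S_1/E_1}/(1+\sqrt{ES})$. We may assume $A\ge30$, since otherwise the claim is trivial. Put $q=\lfloor A/30\rfloor\ge A/60$.

There is a lattice of covolume one such that it and its dual both have minimum distance greater than $\sqrt{n/(2\pi e)}$. For $n=1$ take $\mathbb Z$. For $n\ge2$, Siegel's theorem~\cite{siegel} says that the expected number of nonzero points of a random such lattice in a ball is the volume of the ball, and the same holds for its dual. Here the volume is less than one, and the points come in pairs, so a union bound suffices.

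Rescale this lattice to a lattice $\Lambda$ of minimum distance $2\varrho$. The nonzero vectors of $2\pi(q\Lambda)^*$ have length greater than
\[
\frac n{2e\varrho q}>B:=\sqrt{n/S_1}\,\big(\pi+3\sqrt{ES}\big).
\]
Let $V$ be the covolume of $q\Lambda$. By Poisson summation, every integrable $F$ with spectrum in $\{\|\xi\|\le B\}$ satisfies $V\sum_xF(x)=\int F$, where the sum runs over any coset of $q\Lambda$.

Put $\beta=\pi/\sqrt{S_1}$. Let $\psi_0\in L_2(\R)$ have unit norm and Fourier transform proportional to $\cos(\pi\xi/\beta)\mathbf 1\{|\xi|\le\beta/2\}$. The density $w(x)=\prod_i\psi_0(x_i)^2$ has second moment $nS_1$ and spectrum in $\{\|\xi\|\le\beta\sqrt n\}$. Identify the messages with the $q^n$ cosets of $q\Lambda$ in $\Lambda$, and send the point $x$ of a coset with probability $Vw(x)$.

Take $\psi$ from Lemma~\ref{lem:band} with $\sigma^2=S_1/S$. Apply the summation formula to $w(x)$, $\|x\|^2w(x)$ and $w(x)\psi(z-x)^2$. It shows that the encoder is well defined, that it meets the power constraint, and that $P_{X|W=m}*\psi^2$ does not depend on $m$. So the maximal leakage is at most $2e^{-r^2/4}<\delta$. The maximal error probability is at most $\epsilon$, and the rate is $\log q>\log A-4.4$.

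\subsection{Converse}

Fix an $(n,M,\epsilon,\delta)$ code under the per-codeword constraint.

\emph{Step 1: a stronger eavesdropper.} We find an SNR $S'$ at which the leakage is at most $1/8$ and
\begin{equation}\label{eq:Sp}
1+a\le23\max\{1,\sqrt{S'}\}.
\end{equation}
If $a\le22$ or $E\le6$, take $S'=S$. In the latter case~\eqref{eq:means} gives $1+a\le4+\sqrt{6S}$.

Otherwise $\log(1/\delta)\ge\frac56nE$. Apply Theorem~\ref{thm:conv} with $r=4$, so that $\sqrt{S'}\ge\theta/5$. Since $2e^{-4}+\frac1{12}<\frac18$, it suffices to have $\Theta\le\frac1{12}$.
\begin{itemize}
\item If $y\le2$, use (a) with $\theta^2=\frac56ES$. Then $\Theta\le e^{-5nE/12}\le e^{-5/2}<\frac1{12}$, and $a\le2\sqrt{ES}\le11\sqrt{S'}$.
\item If $y>2$, use (b) with $\gamma=a/2$ and $\theta=a/4$. Here $\gamma/S=y^2/(2\log(1+y))>1$ and $4e\gamma/S\le2ey^2\le(1+y)^3$. So the right side of~\eqref{eq:hyp} is at most $\frac34E$, and~\eqref{eq:hyp} holds. Since $\gamma>11$, we have $\Theta\le e^{-0.23\gamma}<\frac1{12}$. Also $a\le20\sqrt{S'}$.
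\end{itemize}

\emph{Step 2: a weaker receiver.} We find an SNR $S_1'\le17S_1/E_1$ at which the error probability is at most $1/8$. If $E_1\le17$, take $S_1'=S_1$. Otherwise put $v=(E_1-1)/16>1$ and $S_1'=S_1/v$. At points of norm at most $\sqrt v(\sqrt n+3)$, we have $\phi_{\sqrt v}/\phi_1\le e^{8vn}=\epsilon^{-1/2}$. By~\eqref{eq:tail}, the new error probability is at most $e^{-9/2}+\sqrt\epsilon\le e^{-9/2}+e^{-8}<\frac18$.

\emph{Step 3: a converse at constant error and leakage.} If $S'\ge S_1'$, the eavesdropper can simulate the receiver. Then $\frac78\le\frac18+\frac1M$, so $M=1$.

If $S'<S_1'$, couple the two new channels so that $Z$ is $Y$ plus independent noise of variance $P/S'-P/S_1'$. Let $Q_{Y|Z}$ add Gaussian noise of the same variance to $Z$. By~\cite[Th.~4]{ysp}, a code with error probability $\epsilon'$ and leakage $\delta'$ satisfies, for $0<\tau<1-\epsilon'-\delta'$,
\[
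M\le\frac{\tau+\delta'}{\tau\,\beta_{1-\epsilon'-\delta'-\tau}(P_{XYZ},P_{XZ}Q_{Y|Z})}.
\]
Here $\beta_p(P,Q)$ is the least probability of acceptance under $Q$ among tests that accept with probability at least $p$ under $P$. In our case the likelihood ratio is $\Gamma\exp\big((\|G_2\|^2-\|G_1\|^2)/2\big)$, where $\Gamma=(S_1'/S')^{n/2}$ and $G_1,G_2$ are the normalized noises of $Y$ and $Z$. These two vectors are exchangeable, so the ratio exceeds $\Gamma$ with probability at most $1/2$. Hence $\beta_{5/8}\ge1/(8\Gamma)$. Taking $\epsilon'=\delta'=\tau=1/8$ gives
\begin{equation}\label{eq:M1}
M\le16\,(S_1'/S')^{n/2}.
\end{equation}

Next, normalize the receiver's noise. For $\|x\|^2\le nS_1'$ we have $\|z\|^2/(1+S_1')\le\|z-x\|^2+n$. Therefore
\begin{equation}\label{eq:M2}
\tfrac78M\le\int\sup_x\phi_1(z-x)\,dz\le\big(e(1+S_1')\big)^{n/2}.
\end{equation}
Use~\eqref{eq:M1} if $S'\ge1$ and~\eqref{eq:M2} otherwise. With~\eqref{eq:Sp} and Step 2, this gives
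\[
\frac{\log M}n\le\log16+\log^+\frac{\sqrt{S_1'}}{\max\{1,\sqrt{S'}\}}
\le\log^+\frac{\sqrt{S_1/E_1}}{1+a}+\log\big(16\cdot23\sqrt{17}\big).
\]
The last term is less than $7.4$.

Under the average constraint, take $S'=S$ if $E\le6$, and otherwise use Theorem~\ref{thm:conv}(a) with $\theta^2=\frac56ES$ and $r=4$. This gives~\eqref{eq:Sp} with $\sqrt{ES}$ in place of $a$. Step 2 and~\eqref{eq:M1} do not use the power constraint. Since $\prob[\|X\|^2>2nP]\le\frac12$, the bound~\eqref{eq:M2} becomes $\frac38M\le(e(1+2S_1'))^{n/2}$. The last display then holds with the same constants.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Scale so that $N_2=1$, write $S=S_2$, and identify each point of $\setA$ with its direction. Norms on the sphere refer to the uniform probability measure. Let $D_j$ be the dimension of the space of spherical harmonics of degree $j$. Then $\sum_{i\le j}D_i\le\binom{n+j}n\le e^{ng(j/n)}$, and $D_j=e^{ng(\beta)+o(n)}$ if $j/n\to\beta>0$.

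\subsection{The spectrum of the eavesdropper's channel}

The law of $\|Z\|$ is the same for all $x\in\setA$. Given $\|Z\|$, the direction $v$ of $Z$ has density proportional to $e^{\|Z\|\langle x,v\rangle}$. This kernel is positive definite, so by the Funk--Hecke formula it multiplies harmonics of degree $j$ by a nonnegative number. Let $\lambda_j$ be the mean of that number over $\|Z\|$. Two facts follow.
\begin{enumerate}
\item[(i)] If $|f|\le1$, the component of degree $j$ of $x\mapsto\int f\,dP_x$ has $L_2$ norm at most $\lambda_j$.
\item[(ii)] For a harmonic $H$ of degree $j$, $\Ex[H(Z/\|Z\|)\,|\,X=x]=\lambda_jH(x/\|x\|)$.
\end{enumerate}

To compute $\lambda_j$ for $j\ge1$, regard $H$ as a homogeneous harmonic polynomial. Completing the square and using the mean value property gives
\[
\Ex\big[H(Z)e^{-c\|Z\|^2}\,\big|\,X=x\big]=(1+2c)^{-n/2-j}e^{-c\|x\|^2/(1+2c)}H(x).
\]
Insert $\|z\|^{-j}=\Gamma(j/2)^{-1}\int_0^\infty c^{j/2-1}e^{-c\|z\|^2}dc$ in (ii) and substitute $t=2c/(1+2c)$. The result is
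\[
\lambda_j=\frac{(nS/2)^{j/2}}{\Gamma(j/2)}\int_0^1\frac{e^{-n\chi(t)}}{t(1-t)}\,dt,
\]
where $\beta=j/n$ and $2\chi(t)=St-\beta\log t-(1+\beta)\log(1-t)$.

By Laplace's method, $\lambda_j=e^{-n\ell(j/n)+o(n)}$ when $j/n$ has a positive limit. We also need a uniform bound. We have $1/(t(1-t))\le e^{2\chi(t)/\beta}$, and $\chi(1/2)/\beta$ is bounded for $\beta\ge\alpha_0$. With Stirling's bound this gives, for large $n$ and a constant $C$ depending only on $S$,
\begin{equation}\label{eq:lam}
\lambda_j\le C\sqrt j\,e^{-n\ell(j/n)}\qquad\text{for all }j\ge\alpha_0n .
\end{equation}

Let $t$ be the minimizer in~\eqref{eq:ell} and put $q=St(1-t)$. Stationarity gives $q=\alpha-(1+2\alpha)t$, and $2\ell'(\alpha)=\log(\alpha/q)>0$. If $\alpha\ge\alpha_0$, then
\[
q<St=\frac{S(\alpha-q)}{1+2\alpha}\le\alpha(\alpha-q).
\]
So $\alpha/q>(1+\alpha)/\alpha$, that is, $2\ell'(\alpha)>g'(\alpha)$. Since also $2\ell'(\alpha)\ge\log(4\alpha/S)\to\infty$,
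\begin{equation}\label{eq:mono}
\inf_{\alpha\ge\alpha_0}\big(\ell'(\alpha)-\tfrac12g'(\alpha)\big)>0 .
\end{equation}

\subsection{Upper bound}

Fix $\beta>\alpha$, and put $k=\lceil\beta n\rceil$ and $s=\lceil2e^{ng(k/n)}\rceil$. Suppose that a set $\setB$ of size $s$ is $\delta$-shattered. Let $\mathsf H_j$ be the $s\times D_j$ matrix of values on $\setB$ of an orthonormal basis of the harmonics of degree $j$. By the addition theorem, its squared Frobenius norm is $sD_j$. Let $\Pi$ be the orthogonal projection of $\R^{\setB}$ whose kernel is spanned by the columns of $\mathsf H_0,\dots,\mathsf H_{k-1}$. Its trace is at least $s/2$.

By (i), every sign vector can be written as $\delta\omega=\sum_j\mathsf H_jc_j$ with $\|c_j\|\le\lambda_j$. The series converges absolutely by~\eqref{eq:lam} and~\eqref{eq:mono}. For uniformly random $\omega$,
\[
\frac{\delta s}2\le\Ex\langle\Pi\omega,\delta\omega\rangle
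\le\sum_{j\ge k}\lambda_j\,\Ex\|\mathsf H_j^T\Pi\omega\|\le\sum_{j\ge k}\lambda_j\sqrt{sD_j}.
\]
By~\eqref{eq:lam} and~\eqref{eq:mono} again, $\delta\le e^{-n\ell(\beta)+o(n)}$. Hence $\sh(e^{-n\ell(\alpha)})<s$ for large $n$. Let $\beta\downarrow\alpha$.

\subsection{Lower bound}

Fix $0<\beta<\alpha$, and put $k=\lfloor\beta n\rfloor$ and $D=D_k$. Let $\mathbf h(v)\in\R^D$ list an orthonormal basis of the harmonics of degree $k$, divided by $\sqrt D$. Then $\|\mathbf h(v)\|=1$ on the unit sphere. Spherical designs of every strength exist~\cite{sz}, so there are points $v_1,\dots,v_m$ with $\frac Dm\sum_i\mathbf h(v_i)\mathbf h(v_i)^T=I$.

The restricted invertibility theorem~\cite[Th.~2]{ss} implies the following. If $m$ vectors in $\R^D$ satisfy $\sum_iu_iu_i^T=I$, then some $s=\lfloor D/4\rfloor$ of them have a Gram matrix with least eigenvalue at least $D/(4m)$. We obtain $s$ points $v_i$ such that the matrix $\mathsf H$ with rows $\mathbf h(v_i)^T$ satisfies $\mathsf H\mathsf H^T\succeq I/4$.

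For a sign vector $\omega$, the harmonic
\[
H_\omega(v)=\omega^T(\mathsf H\mathsf H^T)^{-1}\mathsf H\,\mathbf h(v)
\]
takes the value $\omega_i$ at $v_i$. The vector multiplying $\omega$ has norm at most $2$. For random $\omega$ and fixed $v$, Hoeffding's inequality therefore gives $\prob[|H_\omega(v)|>n/2]\le2e^{-n^2/32}$.

The sphere has a net of geodesic mesh $1/(2k)$ with at most $(1+8k)^n$ points. By Bernstein's inequality on great circles, $\|H_\omega\|_\infty$ is at most twice the maximum of $|H_\omega|$ on the net. So for large $n$, at least half of all sign vectors satisfy $\|H_\omega\|_\infty\le n$. By the Sauer--Shelah lemma, these vectors take all patterns on a set of at least $s/3$ coordinates. By (ii), the tests $f(z)=H_\omega(z/\|z\|)/n$ show that the corresponding points of $\setA$ are $(\lambda_k/n)$-shattered. For large $n$, $\lambda_k/n\ge e^{-n\ell(\alpha)}$. Let $\beta\uparrow\alpha$.\hfill$\blacksquare$

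\section{Proof of Theorem~\ref{thm:asy} and Corollary~\ref{cor:exp}}\label{app:asy}

\emph{Achievability.} Fix $\beta>\alpha$ and $\eta>0$. There are spherical codes of rate $C_1-\eta$ with vanishing error probability~\cite{shannon}. Apply Theorem~\ref{thm:shatter} with $\delta=e^{-n\ell(\beta)}$ and $\frac1n\log M\to C_1-g(\beta)-2\eta$, provided that this limit is positive. By Theorem~\ref{thm:exact}, the added error probability vanishes. Since $\ell(\beta)>E$, the leakage is eventually below $e^{-nE}$. Letting $\beta\downarrow\alpha$ and $\eta\downarrow0$ gives~\eqref{eq:lo}.

\emph{Converse.} Fix $0<\theta<\gamma$ and apply Theorem~\ref{thm:conv} with $r=n^{1/4}$. If $E=\gamma^2/(2S_2)$, use part (a). Otherwise $\gamma>S_2$ and~\eqref{eq:hyp} holds with equality, so part (b) applies. In both cases $\Theta\to0$. Hence the leakage vanishes at every fixed SNR $S'<\max\{S_2,\gamma^2\}$. For $S'<S_1$, the strong converse~\cite[Th.~10]{ysp} bounds the limiting rate by $C_1-\frac12\log(1+S')$ whenever the error probability and the leakage have a sum bounded below one. Optimizing over $S'$ gives~\eqref{eq:up}.

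\emph{The gap.} Jensen's inequality gives
\[
g(\alpha)=\int_\alpha^{\alpha+1}(1+\log t)\,dt\le1+\log(\alpha+\tfrac12).
\]
If $\alpha=\alpha_0$, then $(\alpha+\frac12)^2\le1+S_2$, and the gap is at most one nat.

Otherwise $E=\ell(\alpha)$. Using $-(1+\alpha)\log(1-t)\ge\alpha t$ in~\eqref{eq:ell} yields
\begin{equation}\label{eq:ell0}
\ell(\alpha)\ge\frac\alpha2\log\Big(1+\frac\alpha{S_2}\Big).
\end{equation}
Put $x=\alpha/(2S_2)$. We have $x\le2\log(1+2x)$ for $x\le2$, and $4ex\le(1+2x)^2$ for $x\ge2$. Thus $\bar\ell(\alpha/2)\le\ell(\alpha)$, so $\gamma\ge\alpha/2$. By the Cauchy--Schwarz inequality, the gap is at most
\[
1+\log\frac{\alpha+1/2}{\sqrt{1+\alpha^2/4}}\le1+\frac12\log\frac{17}4 .
\]
For fixed $S_2$ and $c<1$, \eqref{eq:ell0} also gives $\bar\ell(c\alpha)\le\ell(\alpha)$ for all large $\alpha$. So $\liminf\gamma/\alpha\ge1$ as $E\to\infty$, and the gap is at most $1+o(1)$.

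\emph{The corollary.} Choose $\alpha$ with $g(\alpha)=C_1-R$. Then $\alpha\ge e^{-R-1}\sqrt{S_1}-\frac12$, which exceeds $\alpha_0$ for large $S_1$. By~\eqref{eq:lo}, $E^*\ge\ell(\alpha)$, and~\eqref{eq:ell0} gives the lower bound. By~\eqref{eq:up}, $E^*\le\bar\ell(e^{-R}\sqrt{1+S_1})$, which gives the upper bound.\hfill$\blacksquare$

\end{document}
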